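# Low-Temperature Scaling of Sub-Optimal Transport with Uniformly Random Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sub-Optimal Transport (SOT) model describes weighted bipartite networks that favor low cost without being optimal. Its mean-field theory sends the size $N$ to infinity at fixed coupling $\beta$, whereas the optimal plan is reached by sending $\beta$ to infinity at fixed $N$. Here we ask how far a large SOT network is from the optimal plan between these two limits. We take independent costs with a bounded density that is positive and Lipschitz at zero, strengths uniform on the simplex, and $\beta$ above a fixed power of $\ln N$. With high probability and up to powers of $\ln N$, the mean weight matrix has a fraction $1/\beta$ of its mass outside its maximum spanning tree. Its normalized $\ell^1$ distance from the optimal plan, however, is $\min\{\beta^{-2/3},\sqrt N/\beta\}$. The network therefore finds the optimal links much faster than the optimal weights. Both laws hold for hard and for soft constraints.

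## 1 Introduction

The statistical mechanics of random optimization concerns the ground state and the configurations just above it. For random assignment, Mézard and Parisi [1] computed the optimal cost. Aldous [2] proved their prediction and showed that nearly optimal matchings are close to the optimal one. Aldous and Percus [3] proposed describing this closeness by a scaling exponent, which was established for minimum spanning trees in [4]. The free energy of random assignment at positive temperature was obtained recently in [5]. In all these problems the configurations are discrete.

In transport problems the weights are continuous, and convergence to the optimum is usually studied on a fixed instance. An entropic penalty gives exponential convergence [6]. A logarithmic barrier gives an error proportional to the temperature [7], with a constant that depends on the instance. For a Gibbs measure on a polytope, the mean excess cost is at most the dimension times the temperature [8]. These results do not determine the distance from the optimal plan on a large random instance, where nearly degenerate directions are plentiful.

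The SOT model of Buffa et al. [9] makes this question concrete. As $\beta$ grows, its mass gathers on a spanning tree, and the progress of optimization is measured by the mass share of the maximum spanning tree. Piombo, Buffa, Mazzilli and Patelli [10] developed a mean-field theory at fixed $\beta$ and compared hard with soft constraints. They also observed that the limits of large size and large coupling do not commute. It is natural to ask whether the spanning tree share measures how optimal the network is, and whether the answer depends on the ensemble. To our knowledge, this has not been studied.

In this work we answer both questions, up to logarithmic factors, for uniformly random strengths, a class of cost laws containing the uniform one, and $\beta$ above a power of $\ln N$. The spanning tree share approaches one at rate $1/\beta$. The distance from the optimal plan decays only as $\beta^{-2/3}$, until $\beta$ reaches $N^{3/2}$. The exponent reflects the geometry of the optimal tree, which collects many small thermal flows into long paths. A sum rule for the hard ensemble lets us treat both kinds of constraint together.

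## 2 The two ensembles and their distance from the optimal plan

The network has $N$ sources $i$ and $N$ targets $\alpha$. The link $e=(i,\alpha)$ has cost $C_e$ and weight $W_e\ge0$. The node strengths are prescribed, and the total mass is $N^2$. We use the variables
$$x=W/N,\qquad c=NC,\qquad \tau=1/\beta,$$
and write $b_v$ for the strength of node $v$ divided by $N$. A *plan* is a matrix $x\ge0$ with $\sum_{e\ni v}x_e=b_v$ for every $v$. Its total mass is $N$. Given a *potential* $u$, that is, a real function on the nodes, we set
$$\nabla u_e=u_i-u_\alpha,\qquad r_e=c_e-\nabla u_e .$$

In the *soft ensemble* [9], the $W_{i\alpha}$ are independent exponential variables of rates $\beta C_{i\alpha}+\lambda_i+\mu_\alpha$. The multipliers are chosen so that the strengths are correct on average. With $u_i=-N\tau\lambda_i$ and $u_\alpha=N\tau\mu_\alpha$, the mean plan is $\bar x_e=\tau/r_e$. This is the central path of the logarithmic barrier [7, 11].

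In the *hard ensemble* [10], $x$ has density $e^{-\beta c\cdot x}/Z(b,\beta)$ on the polytope of plans. We write $\langle\cdot\rangle$ for its averages and $\bar x=\langle x\rangle$. Its multipliers are defined by $\nabla u_e=-\tau\,\partial_e\ln Z$. Here $\partial_e$ is the derivative in $b$ along the vector $\chi_e$, which equals one at the two ends of $e$ and zero elsewhere.

**An exact relation between the ensembles.** The hard mean follows the central path of the entropic barrier [12], which was compared with the logarithmic one in the tropical limit in [13]. We need a comparison at finite $\beta$.

**Lemma 1.** *For given $c$ and $\beta$, and almost every $b$, the hard multipliers exist and $r_e\ge0$. For every link $e$ and every $z>0$,*
$$\langle \mathbf 1[x_e>z]\rangle\le e^{-\beta r_ez},\qquad\text{hence}\qquad \beta r_e\bar x_e\le1, \tag{1}$$
$$\beta r_e\bar x_e\le24\,\big\langle\min\{1,|x_e-z|/z\}\big\rangle . \tag{2}$$
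*Moreover,*
$$\sum_e\beta r_e\bar x_e=(N-1)^2 . \tag{3}$$

*Proof.* Marginals of log-concave functions are log-concave [14], so $\ln Z$ is concave in $b$. At fixed total mass it is therefore differentiable almost everywhere. The identity
$$Z(\kappa b,\beta)=\kappa^{(N-1)^2}Z(b,\kappa\beta)$$
supplies the radial derivative, and a concave function with derivatives along a basis is differentiable. Differentiating this identity at $\kappa=1$ and using $b=\sum_e\bar x_e\chi_e$ gives (3).

Translating $x_e$ shows that
$$\langle \mathbf 1[x_e>z]\rangle=e^{-\beta c_ez}\,Z(b-z\chi_e,\beta)/Z(b,\beta).$$
This function of $z$ is non-increasing and log-concave, with logarithmic derivative $-\beta r_e$ at zero. This proves $r_e\ge0$ and (1).

Let $a$ be the average in (2). By (1) we may assume $a<1/4$. The event $|x_e-z|\ge z/2$ has probability at most $2a$. Hence $1-2a\le e^{-\beta r_ez/2}$, which gives $\beta r_ez\le8a$. By log-concavity, the event $x_e>3nz/2$ has probability at most $2^{-n}$ for each integer $n\geq 0$. Thus $\bar x_e\le3z$, and (2) follows. ∎

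Call a pair $(x,u)$ *$t$-central* if $x$ is a plan and
$$r_e\ge0,\qquad x_er_e\le t\qquad\text{for all }e.$$
The mean plan of either ensemble is $\tau$-central with its own multipliers. By (1), a hard sample is $4\tau\ln N$-central with Gibbs probability at least $1-N^{-2}$.

**The scaling laws.** We make two assumptions on the disorder.

- **(H1)** The $C_e$ are i.i.d. with a bounded density $\rho$ on $[0,\infty)$, where $\rho(0)>0$ and $\rho(z)=\rho(0)+O(z)$ as $z\downarrow0$.
- **(H2)** The strength vectors of the two layers are uniform on the simplex, and independent of each other and of the costs.

Uniform and exponential costs satisfy (H1). Rescaling the costs and $\beta$, we may take $\rho(0)=1$.

Almost surely, the optimal plan $x^*$ is unique and its support is a spanning tree $T$. The optimal potential $\pi$ is unique up to a constant. The *reduced costs* $\hat c=c-\nabla\pi$ vanish on $T$ and are positive elsewhere.

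Put $L=\ln N$. We write $X\lesssim Y$ if $X\le L^kY$ for some constant $k$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. The abbreviation w.h.p. means with probability tending to one over the disorder as $N\to\infty$.

**Theorem 2.** *Assume (H1) and (H2). There is a constant $A$ such that the following holds w.h.p. for any given sequence $\beta=\beta_N\ge L^A$. Let $(\bar x,u)$ be the mean plan and multipliers of either ensemble, and put*
$$\delta=\min\{\beta^{-2/3},\ \sqrt N/\beta\}.$$

*(a) $N^{-1}\|\bar x-x^*\|_1\approx\delta$. In the hard ensemble, also $N^{-1}\langle\|x-x^*\|_1\rangle\approx\delta$.*

*(b) The fraction of the mass of $\bar x$ outside its maximum spanning tree is $\approx1/\beta$. The same is true of the fraction outside $T$.*

*(c) After adding a suitable constant to $u$, we have $N^{-1}\sum_v\min\{1,|u_v-\pi_v|\}\lesssim\delta$.*

In particular, for $\beta=N^a$ with $0<a\le3/2$, the distance from the optimum is $\beta^{-2/3+o(1)}$. Almost all of this error lies on the optimal tree itself.

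## 3 The ground state as a critical random tree

### 3.1 Law of the optimal plan

We begin with a rough bound on the multipliers, proved in Appendix A.

**Lemma 3.** *W.h.p., all $b_v\le2L$, and every $t$-central pair with $0\le t\le L^{-3}$ satisfies $\max_iu_i-\min_\alpha u_\alpha\le L^5$.*

The pair $(x^*,\pi)$ is $0$-central. Since $\nabla\pi>0$ on $T$, the maximum of $\pi$ is at a source and its minimum is at a target. Thus w.h.p.
$$\max\pi-\min\pi\le L^5. \tag{4}$$

We now condition on the optimal tree, following Dyer, Frieze and McDiarmid [15]. For any spanning tree, the strengths determine the weights on the tree. The costs on the tree determine a potential vanishing at a fixed node. Both changes of variables are unimodular. Up to a null set, the tree is optimal exactly when its weights and the other reduced costs are positive.

Under (H2), the joint density of $(T,x^*,\pi,\hat c)$ on this domain is therefore
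$$\text{const}\cdot\prod_{f\in T}\rho\!\left(\frac{\nabla\pi_f}{N}\right)\prod_{e\notin T}\rho\!\left(\frac{\nabla\pi_e+\hat c_e}{N}\right), \tag{5}$$
where the constant depends on neither $T$ nor $\rho$.

Given $(T,\pi)$, the weights $(x^*_f)_{f\in T}$ are thus uniform on the simplex of mass $N$. The reduced costs are independent of these weights and of each other. When (4) holds, each $\hat c_e$ with $e\notin T$ has density $O(1/N)$, and
$$\mathbb P(\hat c_e\le z)\ge\frac z{2N}\qquad\text{if }\nabla\pi_e>0\text{ and }z\le\sqrt N. \tag{6}$$

### 3.2 Geometry of the tree

Root $T$ at the source with the largest $\pi$. Let $U_j$ consist of the root and the nodes that have a descendant at distance $j$. The *core* consists of the $\lfloor N/3\rfloor$ sources with the largest $\pi$ and the $\lfloor N/3\rfloor$ targets with the smallest $\pi$. Appendix B proves the following.

**Proposition 4.** *W.h.p.:*

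- *(G1) Every ball of radius $j\ge1$ in $T$ has $\lesssim j^2$ nodes.*
- *(G2) $|U_j|\lesssim N/j$ for all $1\le j\le\sqrt N$.*
- *(G3) $\nabla\pi_e>0$ on every link joining two core nodes. For some constant $k_0$, every connected subset of $T$ with at least $L^{k_0}$ nodes contains a core node of each layer.*

By (G2), the height of $T$ is $\lesssim\sqrt N$. For a node set $S$, let $\partial S$ be the number of tree links with exactly one end in $S$. Two further consequences will be used.

- *(G4) For $1\le j\le J\le\sqrt N$, there are $\lesssim Nj/J$ nodes within distance $j$ of $U_J$.*
- *(G5) For some constant $k$, every node set $S$ contains at least $L^{-k}|S|-\partial S-1$ core nodes of each layer.*

For (G4), walk around the subtree $U_J$ and center a ball of radius $2j$ at every $j$-th step. This uses $\lesssim N/(Jj)$ balls, and (G1) applies to each.

For (G5), note that $S$ has at most $\partial S+1$ components. From each, repeatedly cut off a minimal descendant subtree with at least $L^{k_0}$ nodes. Degrees are $\lesssim1$, so each piece has $\lesssim1$ nodes, and (G3) applies to it.

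**A heuristic for the exponent.** This paragraph is not used in the proofs. A link outside $T$ should carry a weight of about $\tau/\hat c_e$. A branch of height $j$ has about $j^2$ nodes, so it touches a reduced cost of order $j^{-2}$ and receives a flow of order $\tau j^2$. A path of length $j$ contains a weight of order $1/j$, which limits the flow it can absorb. Linear response fails when these two quantities meet, at $j=\beta^{1/3}$. A fraction $1/j$ of the tree links then change by $1/j$ each, which gives $\beta^{-2/3}$.

### 3.3 Division into blocks

We accordingly define
$$\ell=\big\lfloor\min\{\beta^{1/3},\sqrt N\}\big\rfloor,\qquad\Theta=N/\ell^2 .$$
Then $\Theta\ge1$, $N\ell\tau\le\Theta$ and $\ell\tau\approx\delta$. If $\beta\le N^{3/2}$, we also have $\Theta\approx N\delta$.

Choose a set $F_0$ of $\lesssim\Theta$ tree links whose removal leaves components of height $\lesssim\ell$. We call these components *blocks*. For $\beta\ge N^{3/2}$, take $F_0=\emptyset$. Otherwise, sort the nodes of $U_\ell$ by depth modulo $\ell$, and cut the nodes of the smallest class from their parents.

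For $f\in T\setminus F_0$, let $D_f$ be the set of nodes below $f$ in its block. Put
$$\gamma_v=\sum_{e\ni v,\ e\notin T}\frac1{\hat c_e},\qquad\eta_f=\sum_{v\in D_f}\gamma_v,\qquad\theta_v=\sum_{f:\,v\in D_f}\frac1{x_f^*}.$$
Note that $\sum_v\theta_v\gamma_v=\sum_f\eta_f/x_f^*$. The next estimates are proved in Appendix C.

**Lemma 5.** *W.h.p.:*

*(E1) All tree weights $x_f^*$, and all $\hat c_e$ with $e\notin T$, exceed $N^{-5/4}$. Moreover,*
$$\sum_v\gamma_v\lesssim N,\qquad\sum_f\eta_f+\sum_v\theta_v+\sum_v\theta_v\gamma_v\lesssim N\ell .$$

*(E2) Every path $Q$ in $T$ with $|Q|\ge2$ links has a link with $x_f^*\lesssim1/|Q|$ in an odd position, and another in an even position.*

*(E3) For every $z>0$, every $Q$ that is a path in $T$ or all of $T$, and every node set $S$,*
$$\sum_{f\in Q}\min\Big\{1,\frac z{x_f^*}\Big\}\lesssim1+z|Q|,\qquad\sum_{e\notin T,\ e\text{ touches }S}\min\Big\{1,\frac z{\hat c_e}\Big\}\lesssim1+\partial S+z|S| .$$

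*(E4) Take any node sets $S,S'$, any $h>0$ and any $z\in[1/N,L^6]$. Let $X$ be the core sources of $S$ with $\theta\le h$, and $X'$ the core targets of $S'$ with $\theta\le h$. If $\hat c>z$ on $X\times X'$, then*
$$z|X||X'|\lesssim N(1+\partial S+\partial S').$$

## 4 Weights and multipliers in the large-$\beta$ regime

This section is deterministic. We work on the event described by Lemma 3, Proposition 4 and Lemma 5, and assume $\beta\ge L^5$. We first control the weights and the multipliers separately, allowing some links to violate a thermal bound. We then show that such links are few.

### 4.1 Constraints on the weights

**Lemma 6.** *Let $x$ be any plan, $y=x-x^*$ and $t>0$. Let $n_1$ be the number of links $e\notin T$ with $x_e\hat c_e>t$. Then*
$$\|y\|_1+\sum_{f\in T}\min\{1,|y_f|/x_f^*\}\lesssim\Theta+n_1+N\ell t .$$

*Proof.* Mark these $n_1$ links, the links of $F_0$, and all their endpoints. Each marked link contributes $\lesssim1$, because strengths are at most $2L$. The other links outside $T$ contribute at most $t\sum_v\gamma_v\lesssim Nt$.

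Let $\epsilon_v$ be $+1$ on sources and $-1$ on targets. For $f\in T\setminus F_0$, let $\epsilon_f$ be the sign of its lower end. Summing the identities $\epsilon_v\sum_{e\ni v}y_e=0$ over $v\in D_f$ gives
$$\epsilon_fy_f=-\sum_{v\in D_f}\epsilon_v\sum_{e\ni v,\ e\notin T\setminus F_0}y_e=y_f'+y_f''.$$
Here $y'_f$ collects the unmarked links and $y_f''$ the marked ones. Since $|y'_f|\le t\eta_f$, the total contribution of $y'$ is $\lesssim N\ell t$ by (E1).

The value $y''_f$ depends only on the set of marked nodes in $D_f$, and vanishes if that set is empty. Any two such sets are nested or disjoint, so there are $\lesssim\Theta+n_1$ of them. The links sharing a given non-empty set form an ascending path $Q$, on which $y''$ has a constant value $z$. We claim that
$$|z||Q|\lesssim1+t\sum_{f\in Q}\eta_f. \tag{7}$$

For $|Q|\le3$, this follows from $|z|\le2L+t\eta_f$. For longer paths, we use the fact that the signs $\epsilon_f$ alternate. Wherever $\epsilon_fz\le0$, the inequality $x_f\ge0$ gives $|z|\le x_f^*+t\eta_f$. By (E2), the lower half of $Q$ contains such a link with $x_f^*\lesssim1/|Q|$. As $\eta$ increases upward along $Q$, (7) follows.

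By (E3), the contribution of $y''$ on $Q$ is $\lesssim1+|z||Q|$. Summing (7) over these disjoint paths finishes the proof. ∎

### 4.2 Constraints on the multipliers

**Lemma 7.** *Let $\psi$ be any potential with $|\psi|\le3L^5$ and $\nabla\psi\le\hat c$, and let $t>0$. Let $n_2$ be the number of links $f\in T$ with $x_f^*|\nabla\psi_f|>t$. Then, for some number $m$,*
$$\sum_v|\psi_v-m|+\sum_{e\notin T}\min\{1,|\nabla\psi_e|/\hat c_e\}\lesssim\Theta+n_2+N\ell t .$$

*Proof.* Remove $F_0$ and these $n_2$ links from $T$. This leaves $n\lesssim\Theta+n_2$ components. Let $\psi^0_v$ be the value of $\psi$ at the top of the component of $v$, so that
$$|\psi_v-\psi_v^0|\le t\theta_v .$$
Let $m$ be a median of $\psi^0$. For $1/N\le z\le2L^5$, put
$$S=\{\psi^0>m+3z\},\qquad S'=\{\psi^0\le m\}.$$
Then $|S'|\ge N$ and $\partial S,\partial S'<n$. Define $X,X'$ as in (E4) with $h=z/t$. On $X\times X'$ we have $\hat c\ge\nabla\psi>z$.

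By (E1), there are $\lesssim N\ell t/z$ nodes with $\theta>h$. By (G5), either $|S|\lesssim n+N\ell t/z$, or both $|X|\gtrsim|S|$ and $|X'|\gtrsim N$. In the second case, (E4) gives $|S|\lesssim n/z$. In both cases,
$$|S|\lesssim n+(n+N\ell t)/z .$$
Exchanging the two layers gives the same bound for $\{\psi^0<m-3z\}$. We integrate over $z$, noting that $z<1/N$ contributes $O(1)$. This yields
$$\sum_v|\psi^0_v-m|\lesssim n+N\ell t .$$
By (E1), the same bound holds for $\psi$.

Finally, $|\nabla\psi_e|\le\sum_{v\in e}(|\psi_v^0-m|+t\theta_v)$. Applying (E3) to each component shows that the second sum in the statement is
$$\lesssim n+\sum_v|\psi_v^0-m|+t\sum_v\theta_v\gamma_v\lesssim n+N\ell t.\qquad∎$$

### 4.3 The coupled problem

Let $(x,u)$ be $t$-central with $0<t\le4L\tau$, and put $y=x-x^*$. Add a constant to $u$ so that $\phi=u-\pi$ satisfies $\max_i\phi_i=0$. Then $r=\hat c-\nabla\phi$, and Lemma 3 with (4) gives $\phi_\alpha\ge-2L^5$ for all targets.

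Let $\psi$ be the truncation of $\phi$ to $[-3L^5,3L^5]$. Each $\nabla\psi_e$ lies between $0$ and $\nabla\phi_e$, so Lemma 7 applies to $\psi$.

Call $v$ *truncated* if $\psi_v\ne\phi_v$. Every link at such a node has $\nabla\phi_e\le-1$. By (G1) and (E3), a truncated node therefore satisfies
$$b_v\le t\sum_{e\ni v}\frac1{1+\hat c_e}\lesssim t. \tag{8}$$
Its tree links have $x_f^*\lesssim t$. By (E3) with $Q=T$, there are $\lesssim1+Nt\lesssim\Theta$ truncated nodes.

Define the *energy* of a link by $E_e=x_e\hat c_e$ for $e\notin T$, and by $E_f=x_f^*|\nabla\psi_f|$ for $f\in T$. Put
$$\Sigma=\sum_{e\notin T}\min\{1,|\nabla\psi_e|/\hat c_e\}+\sum_{f\in T}\min\{1,|y_f|/x_f^*\}.$$

**Proposition 8.** *For every such pair there is a number $m$ with*
$$\|y\|_1+\sum_v|\psi_v-m|+\Sigma\lesssim\Theta,\qquad\sum_{e:\,E_e>2t}E_e\lesssim t\Theta .$$

*Proof.* We use the orthogonality relation of primal-dual linear programming [7]. Since $x$ and $x^*$ have the same strengths,
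$$\sum_ey_e\nabla\psi_e=0. \tag{9}$$

The negative terms of (9) have total size at most $t\Sigma$. Indeed, outside $T$ a negative term has $r_e\ge\hat c_e+|\nabla\psi_e|$, so
$$x_e|\nabla\psi_e|\le t\min\{1,|\nabla\psi_e|/\hat c_e\}.$$
On $T$ we have $-r_f\le\nabla\psi_f\le0$. A negative term then has $y_f>0$, and its size is at most $ty_f/x_f\le t\min\{1,y_f/x_f^*\}$.

A link with $E_e>t$ contributes at least $E_e-t$ to (9). On $T$, this follows from $y_f\nabla\psi_f=E_f-x_f|\nabla\psi_f|$. Outside $T$, the inequality $E_e>t$ forces $\nabla\phi_e>0$. Neither end of $e$ is then truncated, and $y_e\nabla\psi_e=E_e-x_er_e$. Consequently,
$$\sum_{e:\,E_e>2t}E_e\le2t\Sigma. \tag{10}$$

For $K\ge2$, it follows that at most $2\Sigma/K$ links have energy above $Kt$. Apply Lemmas 6 and 7 with $Kt$ in place of $t$. For a constant $k$ that does not depend on $K$, we get
$$\|y\|_1+\sum_v|\psi_v-m|+\Sigma\le L^k\Big(\Theta+\frac{2\Sigma}K+N\ell Kt\Big).$$
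With $K=4L^k$, the term in $\Sigma$ on the right is absorbed by the left side. Since $N\ell t\le4L\Theta$, the first claim follows. The second follows from (10). ∎

**Upper bounds in (a) and (c).** Suppose first that $\beta<N^{3/2}$, so that $\Theta\approx N\delta$. Proposition 8 and the count of truncated nodes give the bounds for both mean plans and their multipliers. The proposition also applies to hard samples, except on an event of Gibbs probability at most $N^{-2}$. Hence, in both ranges of $\beta$,
$$\Big\langle\|x-x^*\|_1+\sum_{f\in T}\min\{1,|x_f-x_f^*|/x_f^*\}\Big\rangle\lesssim\Theta. \tag{11}$$

Now suppose that $\beta\ge N^{3/2}$. Then $\Theta\le4$, so every link of the mean pair has energy $\lesssim\tau$. In particular,
$$\sum_{e\notin T}\bar x_e\lesssim\tau\sum_v\gamma_v\lesssim N\tau. \tag{12}$$
For any plan, $x-x^*$ is a sum over $e\notin T$ of flows of size $x_e$ around the cycle that $e$ closes in $T$. These cycles have length $\lesssim\sqrt N$. Thus (12) bounds both $\|\bar x-x^*\|_1$ and $\langle\|x-x^*\|_1\rangle$ by $\lesssim N^{3/2}\tau$.

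In this range there is a single block, so $\psi_v$ differs from its value at the root by $\lesssim\tau\theta_v$. By (8) and (E1), no node is truncated. Summing over $v$ proves (c).

## 5 Weights outside the tree and the order parameter

The weight distribution in [10] is derived from an inverse relation between weights and costs. At low temperature, a relation of this kind holds with the reduced costs, in both ensembles.

**Lemma 9.** *W.h.p., for either mean plan, all but $\lesssim\Theta$ links $e\notin T$ satisfy*
$$\bar x_e\le\frac{2\tau}{\hat c_e},\qquad\text{and also}\qquad\bar x_e\ge\frac\tau{4\hat c_e}\quad\text{if }\hat c_e\le L .$$

*Proof.* The first inequality fails on $\lesssim\Theta$ links by Proposition 8. If the second fails, then $r_e>2\hat c_e$ or $\beta r_e\bar x_e<1/2$.

If $r_e>2\hat c_e$, then either $|\nabla\psi_e|>\hat c_e$ or $e$ touches a truncated node. There are at most $\Sigma$ links of the first kind. By (G1) and (E3), each truncated node touches $\lesssim1$ links with $\hat c_e\le L$.

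The inequality $\beta r_e\bar x_e<1/2$ can hold only in the hard ensemble. Exactly $(N-1)^2$ links lie outside $T$, so the sum rule (3) becomes
$$\sum_{e\notin T}(1-\beta r_e\bar x_e)=\sum_{f\in T}\beta r_f\bar x_f .$$
Every term on the left is non-negative. The right side is $\lesssim\Theta$, by (2) with $z=x_f^*$ and (11). ∎

Call the links excluded by Lemma 9 *exceptional*. In the rest of this section, probabilities are conditional on $(T,\pi)$.

**Lower bound in (a).** Fix $k\ge1$ such that (G1), (G4) and Lemma 9 hold with the factor $L^k$. Set $A=6k+7$ and
$$J=\lfloor\ell/L^{k+2}\rfloor,\qquad j=\lfloor J/(10L^k)\rfloor,\qquad z=\frac1{L^{k+3}J^2}.$$
Then $j\ge1$, $j\approx\ell$ and $Nz\ge L^{k+1}\Theta$.

By (G4), at least $N/5$ core sources $i$ lie at distance more than $j$ from $U_J$. For each of them, let $S_i$ be its component in $T$ after $U_J$ is deleted. This is a full descendant subtree of height less than $J$. Hence $|S_i|\le L^kJ^2=o(N)$.

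Call a link $e$ *selected* if it joins such a source $i$ to a core target outside $S_i$ and has $\hat c_e\le z$. By (6) and the bound on the densities, the number of selected links is of order $Nz$, both in expectation and w.h.p. Call a selected link *isolated* if
$$\sum_{e'\notin T,\ e'\ne e,\ e'\text{ touches }S_i}\frac1{\hat c_{e'}}\le\frac1{16z}. \tag{13}$$

The sum in (13) is independent of $\hat c_e$. Omit from it the terms with $\hat c_{e'}<N^{-5/4}$, of which there are none w.h.p. Its mean is then $O(L|S_i|)=O(L^{-2}/z)$. By Markov's inequality, the expected number of selected links for which this restricted sum exceeds $1/(16z)$ is $O(Nz/L^2)$. Thus w.h.p. the number of isolated links is of order $Nz$.

By (13), distinct isolated links have distinct, hence disjoint, sets $S_i$. At most $2L^k\Theta=o(Nz)$ of these sets touch an exceptional link. Consider one of the others, and let $f$ be any of the first $j$ tree links above $i$. Conservation of mass below $f$ and Lemma 9 give
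$$|\bar x_f-x_f^*|\ge\frac\tau{4z}-\frac{2\tau}{16z}=\frac\tau{8z}.$$
Summing over these links $f$, we obtain
$$\|\bar x-x^*\|_1\gtrsim Nz\cdot j\cdot\frac\tau z\approx N\delta .$$
By Jensen's inequality, the same lower bound holds for $\langle\|x-x^*\|_1\rangle$.

**Lower bound in (b).** By (6), w.h.p. at least $NL/40$ links outside $T$ join core nodes and have $\hat c_e\le L$. At most $N$ of them are exceptional, and any spanning tree contains fewer than $2N$ links. Each of the remaining links has weight at least $\tau/(4L)$. So every spanning tree misses a mass of order at least $N\tau$.

**Upper bound in (b).** The maximum spanning tree carries at least as much mass as $T$. It therefore suffices to show that $\sum_{e\notin T}\bar x_e\lesssim N\tau$. In view of (12), we may assume $\beta<N^{3/2}$, so that $\tau\approx\ell^{-3}$.

Call a link $e\notin T$ *cheap* if $\hat c_e\le\ell^{-2}$. By Proposition 8, the other links outside $T$ have total mass at most
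$$2\tau\sum_v\gamma_v+\ell^2\sum_{e:\,E_e>2\tau}E_e\lesssim N\tau. \tag{14}$$

Let $e$ be cheap, with source $i$, and let $i_j$ be the $j$-th ancestor of $i$. Call $j\in\{2,4,8,\dots\}$ *admissible* for $e$ if $i_j$ exists, lies outside $U_\ell$, and has a descendant subtree containing neither the target of $e$ nor an end of another cheap link. Let $j_e$ be the largest admissible value, or $1$ if there is none. Then $j_e<\ell$.

If $j_e\ge2$, use (E2) to choose a link $f$ between $i$ and $i_{j_e}$ whose lower end is a source and which has $x_f^*\lesssim1/j_e$. Conservation of mass below $f$, with $\bar x_f\ge0$, bounds $\bar x_e$ by $x_f^*$ plus the mass of those links in (14) that touch the subtree of $i_{j_e}$. These subtrees are disjoint for different $e$. If $j_e=1$, we use $\bar x_e\le2L$. Hence
$$\sum_{e\text{ cheap}}\bar x_e\lesssim N\tau+\sum_{e\text{ cheap}}\frac1{j_e}. \tag{15}$$

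Put $w_j(i)=1$ if $i$ is within distance $j$ of $U_\ell$. Otherwise, let $w_j(i)$ be the size of the subtree of $i_j$ divided by $\ell^2$. Links are cheap independently, each with probability $O(1/(N\ell^2))$, and $\ell^2\le N$. So the expected number of cheap links at $i$ for which $j$ is not admissible is $O(w_j(i)/\ell^2)$.

For $j<\ell$, group the sources by the dyadic range $[J,2J)$ containing the height of the subtree of $i_j$. By (G1) and (G4),
$$\sum_iw_j(i)\lesssim\frac{Nj}\ell+\sum_{j\le J<\ell,\ J\text{ dyadic}}\frac{Nj}J\cdot\frac{J^2}{\ell^2}\lesssim\frac{Nj}\ell .$$
For $j\ge\ell$ this bound is trivial. Since $2j_e$ is never admissible,
$$\mathbb E\sum_{e\text{ cheap}}\frac1{j_e}\lesssim\sum_{j<2\ell,\ j\text{ dyadic}}\frac1{j\ell^2}\cdot\frac{Nj}\ell\lesssim N\tau .$$
Markov's inequality and (15) complete the proof of Theorem 2. ∎

## 6 Conclusion

Under (H1) and (H2), and for $\beta$ above a power of $\ln N$, we have determined up to logarithms how the SOT model approaches its ground state. The spanning tree share converges at rate $1/\beta$, but it does not detect the main error, which is a redistribution of mass within the tree. This error decays as $\beta^{-2/3}$, and the linear behavior of a fixed instance appears only beyond $\beta\approx N^{3/2}$. This gives a quantitative form to the non-commutation of limits observed in [10]. The hard and soft ensembles have the same exponents, and the multipliers of both approach the optimal transport potentials.

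Several cases remain open. The logarithmic factors are not sharp, and the theorem does not cover the range between fixed $\beta$ and $(\ln N)^A$. Uniformly random strengths are essential to the exact law (5). We have not treated other strength distributions or cost densities that vanish at zero. Equal strengths, for which the ground state is a perfect matching, may well have different exponents.

## Appendix A. Range of the multipliers

We prove Lemma 3. The strengths are normalized independent exponential variables. Thus w.h.p. all $b_v\le2L$, and at least half the nodes of each layer have $b_v\ge1/2$. Call these nodes *heavy*. By Chernoff's bound, w.h.p. every node satisfies $\sum_{e\ni v}(1+c_e)^{-1}\le L^2$.

Consider the graph of links with $c_e\le L^3$. Its links are present independently of each other and of the strengths, each with probability at least $L^3/(2N)$. W.h.p. it has two properties.

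- Every set of $n\le N/L^3$ nodes of one layer has at least $nL^3/20$ heavy neighbors. For a given set, the mean number is at least $nL^3/6$, so the failure probability is $e^{-\Omega(nL^3)}$. There are at most $2N^n$ such sets.
- Any two sets of $\lceil N/L^2\rceil$ nodes in opposite layers are joined by a link. A given pair fails with probability at most $e^{-N/(2L)}$, and there are $\exp(O(N\ln L/L^2))$ pairs.

Let $(x,u)$ be $t$-central, and suppose that $n\le N/L^3$ sources have $u_i\ge h$. Since $r\ge0$, their neighbors in this graph have $u_\alpha\ge h-L^3$. Each such neighbor receives at most $tL^2\le1/4$ from sources with $u_i<h-L^3-1$, because $r_e\ge c_e+1$ on those links. Each heavy neighbor thus receives at least $1/4$ from the other sources. As strengths are at most $2L$, at least $nL^2/160$ sources have $u_i\ge h-L^3-1$.

Start from $n=1$ and $h=\max_iu_i$. After at most $L$ iterations, we find at least $N/L^2$ sources whose potential is within $2L^4$ of $\max_iu_i$. By symmetry, at least $N/L^2$ targets have potential within $2L^4$ of $\min_\alpha u_\alpha$. A link of cost at most $L^3$ joins the two sets. Therefore
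$$\max_iu_i-\min_\alpha u_\alpha\le4L^4+L^3\le L^5.\qquad∎$$

## Appendix B. Geometry of the optimal tree

We prove Proposition 4.

**Reduction to exponential costs.** Integrate (5) over $x^*$ and $\hat c$. By (H1), as $z\downarrow0$,
$$\rho(z)=e^{-z+O(z)},\qquad\int_z^\infty\rho=e^{-z+O(z^2)}.$$
On the event (4), the density of $(T,\pi)$ is thus at most $e^{O(L^{10})}$ times its value for exponential costs. Put $M=\lceil L^{12}\rceil$. It suffices to prove the proposition for exponential costs with failure probability $N^{O(1)}e^{-\Omega(M)}$. Every estimate below holds with this probability.

**Representation by a random mapping.** Let $G$ be the graph of links with $\nabla\pi_e>0$, and let $d(v)$ be its degrees. For exponential costs, the density of $(T,\pi)$ is proportional to
$$\mathbf 1[T\subset G]\,\exp\Big(-\frac1N\sum_e(\nabla\pi_e)_+\Big).$$
Order the nodes by increasing $\pi$. The first is a target $\alpha_0$, and the last is the root $i_0$. The order determines $G$.

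The $n$-th gap between consecutive values of $\pi$ occurs $q_np_n$ times in the exponent, where $q_n$ counts the targets before it and $p_n$ the sources after it. Integrating over the gaps gives a factor proportional to $\prod_n(q_np_n)^{-1}$. Considering the node just before each gap, and then the node just after it, we find
$$\prod_nq_n=N!\prod_{i\ne i_0}d(i),\qquad\prod_np_n=N!\prod_{\alpha\ne\alpha_0}d(\alpha).$$
So an order and a spanning tree of $G$ have joint probability proportional to $\prod_{v\ne i_0,\alpha_0}d(v)^{-1}$.

The graph $G$ is a Ferrers graph, and it has exactly $\prod_{v\ne i_0,\alpha_0}d(v)$ spanning trees [16, 17]. We use a bijection in the manner of Joyal [18], which also proves this count. Let $g$ assign to each $v\ne i_0,\alpha_0$ one of its neighbors in $G$.

In each cycle of $g$, take the source with the largest $\pi$. List these sources as $m_1,\dots,m_n$ in increasing order of $\pi$, and put $m_{n+1}=i_0$. For $s\geq1$, let $\alpha_s$ precede $m_s$ on its cycle. Point $\alpha_s$ to $m_{s+1}$ for $0\le s\le n$, and keep all other arrows. The result is a spanning tree of $G$ directed toward $i_0$.

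To invert the construction, recover the $m_s$ as the successive records of $\pi$ among the sources on the path from $\alpha_0$ to $i_0$. The link from $\alpha_s$ back to $m_s$ lies in $G$, because the source preceding $\alpha_s$ has potential at most $\pi_{m_s}$.

Hence the order is uniform, subject to the layers of its two end nodes. Given the order, $T$ is obtained from a mapping $g$ with independent uniform arrows. In particular, it is a uniform spanning tree of $G$. (A connection with uniform spanning trees is conjectured for planar assignment in [19].) An orbit of $g$ follows simple random walk on $G$ until it meets $i_0$, $\alpha_0$ or an arrow already revealed.

**The random walk.** Rank the sources by decreasing $\pi$ and the targets by increasing $\pi$. The neighbors of $v$ are the first $d(v)$ nodes of the other layer. Call a node *inner* if its rank is at most $3N/5$.

By Hoeffding's inequality for sampling without replacement, two nodes in opposite layers are adjacent if their ranks sum to at most $0.95N$, and non-adjacent if their ranks sum to at least $1.05N$. So each core node is adjacent to all inner nodes of the other layer, which gives the first part of (G3). Also, every link of $G$ has an inner end.

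Each step of the walk enters the core with probability at least $1/4$. If a set contains $h$ inner nodes, at least $h/2$ of them are in one layer. From any starting node, therefore,
$$\mathbb P(\text{the walk hits this set within three steps})\ge\frac h{8N}. \tag{16}$$

The order contains no run of more than $M$ nodes of one layer. Hence the $n$-th smallest degree in a layer is at least $n/M$, and $H:=\sum_v1/d(v)\lesssim1$.

Let $P$ be the transition matrix of the walk. The neighbors of $v$ have the largest degrees in their layer, so $\sum_wP(w,v)\le Hd(v)/N$. The measure $d$ is invariant, and the eigenvalues of $P$ lie in $[-1,1]$. It follows that
$$\sum_wP^s(w,v)\le H\quad(s\ge1),\qquad\operatorname{tr}P^s\le\operatorname{tr}P^2\le2H\quad(s\ge2). \tag{17}$$

**Cycles and orbits.** The expected number of cycles of $g$ is at most $\sum_{s=2}^{2N}\operatorname{tr}P^s/s\le2H\ln(2N)$. Distinct cycles are disjoint, so the probability of at least $n$ cycles is at most $(2H\ln 2N)^n/n!$. There are thus $\lesssim1$ cycles, and $T$ differs from $g$ in $\lesssim1$ arrows.

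An orbit that has visited $\lceil\sqrt N\rceil$ distinct nodes contains at least $\sqrt N/3$ inner ones. By (16), it continues for another $M\sqrt N$ steps without repetition with probability $e^{-\Omega(M)}$. Hence every orbit has $\lesssim\sqrt N$ nodes. So does the path from $\alpha_0$ to $i_0$ in $T$, which is made from the cycles.

**Proof of (G1).** Let $V$ be the number of nodes that reach a given node $v$ within $j$ steps of $g$. Expand $V^M$ as a sum over $M$ starting nodes. Follow each of them until it first meets $v$ or an earlier path. These paths use distinct arrows.

Each path has at most $Mj$ possible endpoints. By (17), the paths of length at most $j$ with a given endpoint have total probability at most $1+jH$. Thus
$$\mathbb EV^M\le\big(Mj(1+jH)\big)^M,$$
and Markov's inequality gives $V\lesssim j^2$ for all $v$ and $j$.

In $T$, a descendant within distance $j$ of $v$ follows unchanged arrows to $v$ or to one of the $\lesssim1$ nodes with a modified arrow. So there are $\lesssim j^2$ such descendants. A ball of radius $j$ lies among the descendants within distance $2j$ of a single node, which proves (G1).

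**Proof of (G2).** Fix $j\le\sqrt N$. Reveal the orbits of inner nodes one at a time, until their union $S$ contains at least $N/j$ inner nodes. Each new piece starts at an inner node and has no two consecutive non-inner nodes. At least half of $S$ is therefore inner, and $|S|\lesssim N/j+\sqrt N\lesssim N/j$.

The unrevealed arrows are still independent. By (16), a given orbit visits $Mj$ distinct nodes outside $S$ with probability $e^{-\Omega(M)}$.

Add to $S$ the path from $\alpha_0$ to $i_0$. The resulting set is closed under taking parents in $T$, and every node reaches it within $Mj$ steps. It therefore contains $U_{Mj}$, so $|U_{Mj}|\lesssim N/j$. The sets $U_j$ decrease with $j$, and (G2) is trivial for $j\le M$. This proves (G2).

**Proof of (G3).** A given orbit makes $2M$ steps through distinct nodes while avoiding the core of a given layer with probability at most $(3/4)^M$. Only $\lesssim1$ arrows are modified. Hence, for some constant $k$, every ascending path of length $L^k$ in $T$ meets the core of both layers. By (G1), every connected set of at least $L^{k_0}$ nodes contains such a path if $k_0$ is large enough. ∎

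## Appendix C. Estimates on the optimal weights and reduced costs

We prove Lemma 5, conditionally on a pair $(T,\pi)$ satisfying (4) and Proposition 4. Write $x_f^*=N\xi_f/\sum_{f'}\xi_{f'}$, with independent unit exponential variables $\xi_f$. W.h.p., $\xi_f/3\le x_f^*\le\xi_f$ for all $f$.

For the union bounds, note that $T$ has $O(N^2)$ paths and at most $2(2N)^n$ node sets with $\partial S\le n$.

*(E1).* The probability that some $\xi_f/3$ or some $\hat c_e$ with $e\notin T$ is at most $N^{-5/4}$ is $O(N^{-1/4})$. Restricted to larger values, $1/\xi_f$ has mean $O(L)$ and $1/\hat c_e$ has mean $O(L/N)$. Each node belongs to $\lesssim\ell$ sets $D_f$. Independence and Markov's inequality give all the bounds.

*(E2).* The odd positions and the even positions each contain at least $|Q|/3$ links. The probability that all the $\xi_f$ in one of these classes exceed $9L/|Q|$ is at most $N^{-3}$.

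*(E3).* Let $Y$ be a sum of independent variables with values in $[0,1]$. Then $\mathbb Ee^Y\le e^{2\mathbb EY}$, so
$$\mathbb P(Y>2\,\mathbb EY+w)\le e^{-w}.$$
For $N^{-3}\le z\le N$, the two sums have means $O(Lz|Q|)$ and $O(Lz|S|)$, after replacing $x_f^*$ by $\xi_f/3$. Take $w=10L$ and $w=10L(1+\partial S)$, respectively. Then sum the failure probabilities over $Q$, $S$ and dyadic $z$. Intermediate and smaller values of $z$ follow by monotonicity, and larger ones are trivial.

*(E4).* Condition also on the tree weights. There are at most $2N+1$ distinct sets $\{\theta\le h\}$. If $X\times X'$ contains a tree link, the hypothesis cannot hold. Otherwise, by (G3) and (6), it holds with probability at most $\exp(-z|X||X'|/(2N))$. A union bound over $S$, $S'$, $h$ and dyadic $z$ completes the proof. ∎
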